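\documentclass[11pt,onecolumn,technote]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Convergence Proof for Joint Access Point Selection and
Power Allocation in the Absence of Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Hong, Garcia, Barrera and Wilson that their JASPA
algorithm for access point (AP) selection and power allocation converges to a
Nash equilibrium with probability one. We prove it from one identity and one
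probability estimate. The proof allows any memory length, where the original
asks for at least the number of users, and it gives a geometric tail for the
convergence time. As printed, the theorem needs three qualifications, and we
show by example that none can be omitted. The stopping test must be ignored;
the powers must stay fixed while the association does; and no user may be
indifferent between its AP and another at an equilibrium. The last two
conditions hold for almost all channel gains, and the last is unnecessary if
ties go to the current AP. The same ideas give the existence of an equilibrium
for all gains, and the convergence of the companion algorithm J-JASPA for almost
all gains.
\end{abstract}

\section{Introduction}
In this note we study an uplink network in which each of $N$ mobile users (MUs)
picks one of $W$ access points (APs) and spreads its power over the channels of
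that AP. Every MU seeks to maximize its own rate.

Reference \cite{hong12} models this problem as a game and proposes the Joint
Access Point Selection and Power Allocation (JASPA) algorithm. The MUs move
simultaneously, each to an AP drawn from its last $M$ recorded choices. The
central result, \cite[Theorem 3]{hong12}, states that JASPA converges to an
equilibrium with probability one when $M\ge N$. Its proof first characterizes
the equilibria at a single AP through a concave potential. It then compares the
potentials of the two APs involved in a switch, and deduces that some
equilibrium association occurs infinitely often. A second probabilistic
argument, quoted from \cite{hong11}, turns this recurrence into convergence.
References \cite{hong11} and \cite{hong11b} treat an earlier form of the
algorithm, and \cite{hong12b} uses the same two stages for a downlink problem.
We know of no shorter published proof.

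The ideas we use have earlier sources. The potential, and the fact that a
profitable switch raises its optimal value, come from \cite{hong11,hong12}.
Reference \cite{perlaza09} considers APs with one channel each. It treats the
choice of AP as a restriction on the support of a power vector, and obtains an
exact potential game in the sense of \cite{monderer96}. The authors of
\cite{young93,young04,marden09} prove convergence of learning rules in finite
games by exhibiting an absorbing run of bounded length and probability bounded
below. For our two auxiliary results, the averaging inequality comes from
\cite{jindal05}, and the almost sure uniqueness of the optimal powers was proved
by a graph argument in \cite{mert10}.

Our contribution is to show that the viewpoint of \cite{perlaza09} and one
absorbing run replace the whole chain above. With several channels per AP, the
rate of an MU is still its marginal contribution to a single function. The
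comparison between APs then takes one line, and one block of rounds both reaches
an equilibrium and locks it in. The complete proof consists of identity
\eqref{eqIdentity}, Lemma \ref{lemSwitch} and the argument under Theorem
\ref{thmJASPA}. It uses no concavity, no recurrent sets and no quoted result,
and it works for every $M\ge1$.

Read literally, \cite[Theorem 3]{hong12} is false. We prove it for the algorithm
without its stopping test, with powers that stay fixed while the association
does, and with ties either absent at equilibria or resolved in favor of the
current AP. Remarks \ref{remStop}--\ref{remTies} show that none of these
qualifications can be omitted. Proposition \ref{propGeneric} shows that only the
first matters for almost all gains. This covers the Rayleigh fading model of
\cite{hong12}.

Section \ref{secGame} sets up the game and proves that an equilibrium exists.
Section \ref{secJASPA} proves the main theorem. Section \ref{secJJASPA} applies
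the same argument to J-JASPA, for almost all gains, and Section
\ref{secConclusion} concludes. The proof of the main theorem does not use the
Appendix.

{\it Notations}: The $i$th entry of $\ba$ is $\ba[i]$, and $[w,\ba_{-i}]$ is
$\ba$ with that entry changed to $w$. Likewise $(\bq,\bp_{-i})$ is the power
profile $\bp$ with the vector of MU $i$ changed to $\bq$.

\section{The Joint AP Selection and Power Control Game}\label{secGame}

\subsection{System Model}
There are $K$ channels, and the APs own disjoint nonempty sets of channels
$\cK_1,\dots,\cK_W$. Channel $k$ has noise power $n^k>0$. MU $i$ has power
budget $\bar p_i>0$, and power gain $g_i^k\ge0$ on channel $k$ to the AP that
owns it. At AP $w$ it may use any vector in the compact convex set
\[
\cF_{i,w}\triangleq\Big\{\bp_i\in\mathbb{R}_+^K:\ \sum_k p_i^k\le\bar p_i,\quad
p_i^k=0\text{ for }k\notin\cK_w\Big\}.
\]
A {\it state} is a pair $\bx=(\ba,\bp)$ of an association
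$\ba\in\{1,\dots,W\}^N$ and a power profile
$\bp\in\cF(\ba)\triangleq\prod_i\cF_{i,\ba[i]}$. The rate of MU $i$ is
\[
R_i(\bp)\triangleq\frac1K\sum_{k=1}^K
\log\bigg(1+\frac{g_i^kp_i^k}{n^k+\sum_{j\ne i}g_j^kp_j^k}\bigg).
\]
This is the model of \cite{hong12}, with the power vectors padded by zeros so
that $\ba$ does not appear in the rate.

\subsection{A Non-Cooperative Game Formulation}
Let $R_i^*(\bp;w)\triangleq\max_{\bq\in\cF_{i,w}}R_i(\bq,\bp_{-i})$ be the best
rate open to MU $i$ at AP $w$. A state is a Nash equilibrium, called a {\it joint
equilibrium profile} (JEP) in \cite{hong12}, if $R_i^*(\bp;w)\le R_i(\bp)$ for
all $i$ and $w$. The set of strictly better APs for MU $i$ is
\[
\cB_i(\ba,\bp)\triangleq\{w\ne\ba[i]:\ R_i^*(\bp;w)>R_i(\bp)\}.
\]
A state {\it has a tie} if $R_i^*(\bp;w)=R_i(\bp)$ for some $i$ and some
$w\ne\ba[i]$.

\subsection{Properties of the JEP}
Define
\[
P(\bp)\triangleq\frac1K\sum_{k=1}^K\log\bigg(1+\frac{\sum_jg_j^kp_j^k}{n^k}\bigg),
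\qquad
\bar P(\ba)\triangleq\max_{\bp\in\cF(\ba)}P(\bp),
\]
and let $\cE(\ba)$ be the set of maximizers, which is nonempty by compactness.
Subtracting the logarithms channel by channel gives
\begin{equation}\label{eqIdentity}
R_i(\bp)=P(\bp)-P(\mathbf{0},\bp_{-i}).
\end{equation}
The last term depends on neither the AP nor the power of MU $i$.

\begin{lemma}\label{lemSwitch}
Let $\bp\in\cE(\ba)$. If $w\in\cB_i(\ba,\bp)$, then
$\bar P([w,\ba_{-i}])>\bar P(\ba)$. Moreover, $(\ba,\bp)$ is a JEP if and only
if all the sets $\cB_i(\ba,\bp)$ are empty.
\end{lemma}
\begin{IEEEproof}
Let $w$ be any AP. If $\bq\in\cF_{i,w}$ and $R_i(\bq,\bp_{-i})>R_i(\bp)$, then
\eqref{eqIdentity} gives
\[
\bar P([w,\ba_{-i}])\ge P(\bq,\bp_{-i})>P(\bp)=\bar P(\ba).
\]
This proves the first claim. It also forces $w\ne\ba[i]$, which proves the
second.
\end{IEEEproof}

The existence result \cite[Theorem 2]{hong12} follows at once.

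\begin{theorem}\label{thmExistence}
For arbitrary gains, if $\ba$ maximizes $\bar P$ and $\bp\in\cE(\ba)$, then
$(\ba,\bp)$ is a JEP.
\end{theorem}
\begin{IEEEproof}
No switch raises $\bar P$, so every $\cB_i(\ba,\bp)$ is empty by Lemma
\ref{lemSwitch}.
\end{IEEEproof}

\section{The JASPA Algorithm and Its Convergence}\label{secJASPA}

\subsection{The JASPA Algorithm}
At a state $(\ba,\bp)$ each MU $i$ forms a list of acceptable APs. We allow two
rules:
\[
\text{weak list: }\{w:R_i^*(\bp;w)\ge R_i(\bp)\},\qquad
\text{strict list: }\{\ba[i]\}\cup\cB_i(\ba,\bp).
\]
JASPA is printed in \cite{hong12} with weak lists. Strict lists resolve ties in
favor of the current AP. Both lists contain $\ba[i]$ and $\cB_i(\ba,\bp)$, and
they coincide at a state with no tie.

Start from any $\ba^{(0)}$. Round $t=0,1,\dots$ has three steps, in which all
draws are independent.

1) {\bf Power Allocation}: An inner loop returns $\bp^{(t)}\in\cE(\ba^{(t)})$.
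Write $\bx^{(t)}=(\ba^{(t)},\bp^{(t)})$.

2) {\bf Record an AP}: Each MU $i$ draws $b_i^{(t)}$ uniformly from its list at
$\bx^{(t)}$.

3) {\bf Sample the Memory}: Each MU $i$ draws $m$ uniformly from
$\{0,\dots,M-1\}$ and sets $\ba^{(t+1)}[i]=b_i^{(t-m)}$, where
$b_i^{(s)}\triangleq b_i^{(0)}$ for $s<0$.\footnote{This is the first-in
first-out memory of length $M$ described in \cite{hong12}. The probability vector
used there is the empirical distribution of its entries. We have shifted the time
index of the powers and the records by one.}

We require the inner loop to be {\it consistent}: $\bp^{(t+1)}=\bp^{(t)}$
whenever $\ba^{(t+1)}=\ba^{(t)}$. This holds if its output is a function
$\bp^*(\ba)$ of the association, as in the notation of \cite{hong11,hong12}, or
if it leaves optimal powers untouched.

\begin{remark}\label{remStop}
Step 6 in \cite{hong12} halts once an association has occurred $M+1$ times in a
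row. This test can halt away from equilibrium. Take one MU and two single-channel
APs, and start at the strictly worse one. With probability $2^{-M}$ the MU
records that AP in each of the first $M$ rounds, and the test halts there. We
therefore study the infinite sequence, as the statement of
\cite[Theorem 3]{hong12} does.
\end{remark}

\begin{remark}\label{remConsistent}
Consistency cannot be omitted. Take one AP, two channels and two MUs, with all
gains, noise powers and budgets equal to $1$. Then $\cE(\ba)$ consists of the
profiles $\bp_1=(s,1-s)$, $\bp_2=(1-s,s)$ with $0\le s\le1$. An unrestricted
inner loop could alternate between two of them.
\end{remark}

\begin{remark}\label{remTies}
With weak lists and a consistent inner loop, the probability of converging to a
JEP with a tie is zero. Indeed, in each round spent there, a tied MU leaves with
conditional probability at least $1/(MW)$. For one MU and two identical
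single-channel APs, every $\bx^{(t)}$ is such a JEP. The algorithm then almost
surely fails to converge, whatever $M$ is.
\end{remark}

\subsection{The Convergence of the JASPA Algorithm}

\begin{theorem}\label{thmJASPA}
Let $M\ge1$ and let the inner loop be consistent. Suppose that either (i) the
lists are weak and no JEP has a tie, or (ii) the lists are strict and the gains
are arbitrary. Then, from any $\ba^{(0)}$ and with probability $1$, there is a
first time $T$ from which $\bx^{(t)}$ is constant and equal to a JEP. Moreover,
\[
\Pr(T>nL)\le(1-\delta^L)^n\quad(n\ge1),\qquad
\text{where }\delta\triangleq(MW)^{-N},\ \ L\triangleq W^N+M.
\]
\end{theorem}
\begin{IEEEproof}
Call round $t$ {\it orderly} if either
\begin{itemize}
\item all the sets $\cB_i(\bx^{(t)})$ are empty and no MU changes AP, or
\item exactly one MU $i$ changes AP, and its new AP lies in $\cB_i(\bx^{(t)})$.
\end{itemize}
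Whatever the past, some next association $\ba'$ makes the round orderly, and each
$\ba'[i]$ is on the list of MU $i$. That MU records $\ba'[i]$ with probability at
least $1/W$, and samples its newest record with probability $1/M$. So each round
is orderly with conditional probability at least $\delta$.

Suppose that $L$ consecutive rounds are orderly. By Lemma \ref{lemSwitch}, each
of them strictly raises $\bar P$ until the state is a JEP. Since $\bar P$ takes
at most $W^N$ values, a JEP $(\ba^*,\bp^*)$ is reached in fewer than $W^N$
rounds. In the next $M$ rounds nobody moves, so by consistency the state is
unchanged. In both cases (i) and (ii), the list of MU $i$ at this JEP is
$\{\ba^*[i]\}$, so these rounds fill its memory with $\ba^*[i]$. From then on no
MU can record or sample any other AP, and the state is $(\ba^*,\bp^*)$ forever.

Hence $T>nL$ requires each of the first $n$ disjoint blocks of $L$ rounds to
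contain a round that is not orderly. This has probability at most
$(1-\delta^L)^n$, which tends to $0$.
\end{IEEEproof}

The examples in Remarks \ref{remConsistent} and \ref{remTies} are exceptional.
Call the gains {\it generic} if, for every $\ba$, the set $\cE(\ba)$ is a single
point $\bp^*(\ba)$ and the state $(\ba,\bp^*(\ba))$ has no tie. The next result
is proved in Appendix \ref{appGeneric}.

\begin{proposition}\label{propGeneric}
Lebesgue almost all gains in $(0,\infty)^{NK}$ are generic. For generic gains
every inner loop is consistent and no JEP has a tie, so Theorem \ref{thmJASPA}
applies with either kind of list.
\end{proposition}

\begin{remark}
The condition $M\ge N$ has a use in the earlier algorithm of
\cite{hong11,hong11b}. There an MU records a best AP in $\cB_i$, and records its
current AP only if $\cB_i$ is empty. For $M\ge N$ and a consistent inner loop,
our proof covers that algorithm with a different block. Let the MUs take turns
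cyclically. In its turn an MU samples its newest record, and it samples that same
record in the next $N-1$ rounds. Each round follows this schedule with
conditional probability at least $M^{-N}$. After the first cycle only the MU in
turn can move, and it moves into its set $\cB_i$ exactly when that set is
nonempty. By Lemma \ref{lemSwitch}, one of the next $W^N$ cycles has no move, and
the state is then a JEP. A further $M$ rounds fill the memories, so
$L=N(W^N+1)+M$ suffices.
\end{remark}

\section{Extension to the Joint-Strategy Algorithm}\label{secJJASPA}

\subsection{The J-JASPA Algorithm}
J-JASPA \cite{hong12} replaces the inner loop by single steps of averaged
iterative water-filling (A-IWF). For a set $\cQ$ of MUs at AP $w$, the $n$th
A-IWF step is
\begin{equation}\label{eqAIWF}
\bp_i\leftarrow(1-\alpha_n)\bp_i+\alpha_n\Phi_i(\bp)
\quad\text{simultaneously for all }i\in\cQ.
\end{equation}
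Here $\Phi_i(\bp)$ maximizes $R_i(\cdot,\bp_{-i})$ over $\cF_{i,w}$. We assume
$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, all of which
follow from the stepsize conditions of \cite{hong12}. Starting from any
$\ba^{(0)}$, round $t$ has two steps, again with independent draws.

1) {\bf Power Allocation}: For each AP $w$, let $\cQ=\{i:\ba^{(t)}[i]=w\}$. If
the pair $(w,\cQ)$ is new, its powers are arbitrary feasible vectors. If it has
occurred $n\ge1$ times before, apply the $n$th step \eqref{eqAIWF} to the powers
of its latest occurrence. This defines $\bx^{(t)}$.

2) {\bf Sample the Memory}: Each MU $i$ draws one of the last $\min\{M,t+1\}$
states uniformly, $\bx^{(t)}$ included. It then draws $\ba^{(t+1)}[i]$ uniformly
from its strict list at that state.

\begin{remark}
Convergence is asserted in \cite[Theorem 4]{hong12} without a condition on the
gains, but one is needed. Take one MU and two identical single-channel APs, with
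both initial powers below the budget. Since $\alpha_n<1$, the power always stays
below the budget, so the other AP is always strictly better. The associations
$\ba^{(1)},\ba^{(2)},\dots$ are then independent fair coin flips.
\end{remark}

\subsection{The Convergence of the J-JASPA Algorithm}
One further fact is needed. It and the theorem are proved in Appendices
\ref{appAIWF} and \ref{appJJASPA}.

\begin{proposition}\label{propAIWF}
Fix $(w,\cQ)$ and give zero power to the MUs outside $\cQ$. From any feasible
start, every limit point of the iteration \eqref{eqAIWF} maximizes $P$ over
$\prod_{i\in\cQ}\cF_{i,w}$. If the maximizer is unique, the iterates converge to
it.
\end{proposition}

\begin{theorem}\label{thmJJASPA}
For generic gains and any $M\ge1$, the J-JASPA sequence $\bx^{(t)}$ converges to
a JEP with probability $1$.
\end{theorem}

\section{Conclusion}\label{secConclusion}
Under the qualifications of Theorem \ref{thmJASPA}, JASPA converges for two
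reasons: each rate is a marginal contribution to $P$, and one long enough run of
orderly rounds ends the process. No lower bound on the memory is involved. The
same run handles J-JASPA for generic gains. Our tail bound has very large
constants, and it does not explain the fast convergence seen in the simulations
of \cite{hong12}. We have not treated the variants Se-JASPA and Si-JASPA, for
which \cite{hong12} proves no convergence theorem.

\section{Appendix}
We use twice the following standard fact.

{\bf (F)} {\it If $\bp$ lies in a product of convex sets of power vectors, and no
change of a single $\bp_i$ within its set raises $P$, then $\bp$ maximizes $P$
over the product.}

Indeed, for any $\bp'$ in the product,
$\nabla_{\bp_i}P(\bp)^{\intercal}(\bp'_i-\bp_i)\le0$ for each $i$. Summing over
$i$ and using the concavity of $P$ gives $P(\bp')\le P(\bp)$.

\subsection{Proof of Proposition \ref{propGeneric}}\label{appGeneric}
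There are finitely many associations, so we may fix $\ba$.

{\it Uniqueness.} We use the classical envelope argument. Put
$\theta_i^k=\log g_i^k$, a change of variables that preserves null sets. For
fixed $\bp$, the function $P(\bp)$ is a sum of log-sum-exp functions of $\theta$,
hence smooth and convex. Thus $\bar P(\ba)$ is a finite convex function of
$\theta\in\mathbb{R}^{NK}$, and any such function is differentiable almost
everywhere \cite[Theorem 25.5]{rock70}. At a point of differentiability, take any
$\bp\in\cE(\ba)$. The function $\theta\mapsto\bar P(\ba)-P(\bp)$ is nonnegative
and vanishes at that point, so
\[
K\,\frac{\partial\bar P(\ba)}{\partial\theta_i^k}=\frac{g_i^kp_i^k}{y^k},
\qquad y^k\triangleq n^k+\sum_jg_j^kp_j^k .
\]
The sum over $i$ equals $1-n^k/y^k$. The gradient therefore determines each
$y^k$, and then each $p_i^k$.

{\it Ties.} Fix $i$ and $w\ne\ba[i]$, and let $\gamma=(g_i^k)_{k\in\cK_w}$. The
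set of gains for which some $\bp\in\cE(\ba)$ has $R_i^*(\bp;w)=R_i(\bp)$ is
closed, by compactness of $\cF(\ba)$. Since MU $i$ is silent on $\cK_w$, neither
$\cE(\ba)$ nor $R_i(\bp)$ depends on $\gamma$. Fix the other gains so that
$\cE(\ba)=\{\bp\}$, as almost every choice does. Then $R_i^*(\bp;w)$ increases
strictly when $\gamma$ is scaled up, so equality holds at no more than one point
of each ray. By polar coordinates and Fubini's theorem, the set is null.

Finally, let the gains be generic. Uniqueness makes every inner loop consistent.
By \eqref{eqIdentity} and (F), every JEP has the form $(\ba,\bp^*(\ba))$, so it
has no tie. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{propAIWF}}\label{appAIWF}
By \eqref{eqIdentity}, $\Phi_i(\bp)$ maximizes $P(\cdot,\bp_{-i})$ over
$\cF_{i,w}$. Hence
\[
D(\bp)\triangleq\sum_{i\in\cQ}\big[P(\Phi_i(\bp),\bp_{-i})-P(\bp)\big]
\]
is nonnegative and continuous. Let $\bp^{(n)}$ denote the iterates. Step
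\eqref{eqAIWF} can be written as
\[
\bp^{(n+1)}=(1-|\cQ|\alpha_n)\,\bp^{(n)}
+\alpha_n\sum_{i\in\cQ}\big(\Phi_i(\bp^{(n)}),\bp^{(n)}_{-i}\big).
\]
Once $\alpha_n\le1/N$ this is a convex combination, so, as in \cite{jindal05},
concavity gives
\[
P(\bp^{(n+1)})\ge P(\bp^{(n)})+\alpha_nD(\bp^{(n)}).
\]
Since $P$ is bounded and $\sum_n\alpha_n=\infty$, we have
$\liminf_nD(\bp^{(n)})=0$. Some limit point therefore has $D=0$, and it is a
maximizer by (F). As $P(\bp^{(n)})$ is eventually nondecreasing, it converges to
the maximum. Both claims follow by continuity and compactness.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thmJJASPA}}\label{appJJASPA}
Along the occurrences of a pair $(w,\cQ)$, the powers follow \eqref{eqAIWF}. On
$\cF(\ba)$ the function $P$ is a sum of separate terms, one for each AP. So the
part of $\bp^*(\ba)$ at each AP is the unique maximizer for the corresponding
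pair. There are finitely many pairs, and Proposition \ref{propAIWF} gives
\begin{equation}\label{eqTrack}
\bp^{(t)}-\bp^*(\ba^{(t)})\to\mathbf{0}\quad\text{on every sample path.}
\end{equation}
The functions $R_i$ and $R_i^*(\cdot\,;w)$ are continuous, and none of the
finitely many states $(\ba,\bp^*(\ba))$ has a tie. Each path therefore has a time
$t_0$ with
\begin{equation}\label{eqSameSets}
\cB_i(\bx^{(t)})=\cB_i\big(\ba^{(t)},\bp^*(\ba^{(t)})\big)
\quad\text{for all $i$ and all }t\ge t_0 .
\end{equation}

Define orderly rounds, $\delta$ and $L$ as in Theorem \ref{thmJASPA}. Each MU
samples the newest state with probability at least $1/M$, and then any given AP
on its list with probability at least $1/W$. So each round is again orderly with
conditional probability at least $\delta$. Any $n$ consecutive disjoint blocks of
$L$ rounds all fail to be orderly with probability at most $(1-\delta^L)^n$.
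Almost surely, then, there are orderly blocks arbitrarily late.

Take one that starts after $t_0$. By \eqref{eqSameSets} and Lemma
\ref{lemSwitch}, in fewer than $W^N$ rounds it reaches an association $\ba^*$ for
which $(\ba^*,\bp^*(\ba^*))$ is a JEP, and it stays there for $M$ more rounds.
Every remembered state now has association $\ba^*$ and, by \eqref{eqSameSets},
strict lists $\{\ba^*[i]\}$. By induction $\ba^{(t)}=\ba^*$ forever, and
\eqref{eqTrack} gives $\bp^{(t)}\to\bp^*(\ba^*)$. \hfill$\blacksquare$

\end{document}
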